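\documentclass[10pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{notation}{Notation}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}

\begin{document}
\title[A short proof of a corrected $\varepsilon$-Nash theorem]{A short proof of a corrected $\varepsilon$-Nash theorem for games \\ with mean-field interaction and controlled jumps}
\author{Claude}
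\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the theorem of Benazzoli, Campi and Di Persio on approximate Nash equilibria for symmetric $n$-player games with controlled jumps. The coefficients are bounded and Lipschitz, the costs are Lipschitz in the state and in the measure, and the initial law has a moment of order $q>2$, $q\ne4$. We show that if all players use a Lipschitz feedback solving the mean-field game, then the best gain from a deviation equals an explicit term up to $O(n^{-\alpha/2})$, where $\alpha=\min\{1/2,(q-2)/q\}$. If the running cost is also Lipschitz in the action, the feedback is therefore an $O(n^{-\alpha/2})$-Nash equilibrium. The proof rests on a single stability estimate for a single player. Two examples show that the original statement, which prints a different exponent and asks for no regularity in the action, needs both corrections.
\end{abstract}

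\maketitle

\section{Introduction}
This paper deals with a symmetric stochastic differential game whose players interact through their empirical distribution and control the size of their own jumps. Our aim is to give a short and self-contained proof of the approximation theorem of Benazzoli, Campi and Di Persio \cite[Theorem 3.1]{BCD}. All our references to that work, and our comments on it, concern its arXiv version.

Mean-field games (MFGs) go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. They replace a large population by one representative agent facing a deterministic flow of measures. The replacement is justified by showing that the agent's optimal rule, once adopted by all $n$ players, leaves little to be gained by deviating; see \cite{HMC,CD13} and the monograph \cite{CD18}.\medskip

In the game of \cite{BCD}, Player $i$ uses a control $\gamma^i$ to steer the state
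\begin{equation}\label{eq:X}
dX^i_t=b(t,X^i_t,\mu^n_t)\,dt+\sigma(t,X^i_t)\,dW^i_t+\beta(\mu^n_{t-},\gamma^i_t)\,d\widetilde N^i_t,\qquad X^i_0=\xi^i,
\end{equation}
where $\mu^n_t=\frac1n\sum_{j=1}^n\delta_{X^j_t}$, the $W^i$ are Brownian motions and the $\widetilde N^i$ are compensated Poisson processes. Under the profile $\gamma=(\gamma^1,\dots,\gamma^n)$ this player pays
\begin{equation}\label{eq:Jn}
J^{i,n}(\gamma)=\E\left[\int_0^T f(t,X^i_t,\mu^n_t,\gamma^i_t)\,dt+g(X^i_T,\mu^n_T)\right].
\end{equation}
In the limiting MFG, $\mu^n$ becomes a deterministic flow $\hat\mu$, which must coincide with the law of the optimally controlled state. Assume that the coefficients are bounded and Lipschitz, that $f$ and $g$ are Lipschitz in the state and the measure, and that the initial law has a moment of order $q>2$, $q\neq4$. The theorem of \cite{BCD} asserts that a Lipschitz feedback solving the MFG is then an $O(n^{-\alpha/2})$-Nash equilibrium of the $n$-player game.

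As printed, this statement is false, for two reasons. First, it has $\alpha=\min\{\frac12,\frac{q-2}{2}\}$. This is evidently a misprint for the value used in the proof \cite[Remark 2]{BCD}, namely
\begin{equation}\label{eq:alpha}
\alpha=\min\left\{\frac12,\frac{q-2}{q}\right\},
\end{equation}
and Example~\ref{ex:rate} shows that no larger exponent is possible. Second, it assumes no regularity of $f$ in the action, and in Example~\ref{ex:action} the gain from deviating equals $1$ for every $n$.

Our main contribution is a short proof of the corrected statement. Under the hypotheses of \cite{BCD} alone, Theorem~\ref{thm:main} identifies the best gain from a deviation with an explicit term, up to $O(n^{-\alpha/2})$ with $\alpha$ as in \eqref{eq:alpha}. The conclusion of \cite{BCD}, with this $\alpha$, thus holds exactly when that term is $O(n^{-\alpha/2})$, and in particular whenever $f$ is Lipschitz in the action.

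The proof in \cite{BCD} makes three comparisons, each closed by its own Gronwall argument: the equilibrium system with independent copies of the limit, the system after a deviation with the equilibrium system, and the deviating player with a limit player. It then passes through an intermediate cost functional. We estimate the difference of two state equations only once, for one player and \emph{arbitrary} controls. In an exponentially weighted norm, the error in the state is a small fraction of the errors in the measure and in the control. Propagation of chaos and the negligibility of a deviation then follow by substituting one numerical inequality into another. No two $n$-player systems are compared, and the effect of the deviating player on the population is bounded using only the diameter of the action space.

We end with a few words on related work and on the origin of our tools. Existence of MFG solutions with controlled jumps is studied in \cite{BCD2}. For diffusions, the chain of comparisons above is classical, see \cite{CD13}, and it is still the route of the recent paper \cite{LM} on reflected dynamics. Coupling particles with independent copies driven by the same noises is the standard method of \cite{Sz}. The weighted norm is Bielecki's \cite{Bi} substitute for Gronwall's lemma. An absorption step close to ours appears in the one-period model of Djete and Touzi \cite{DT}, where the dynamics are assumed to be a contraction in the measure. For the rate, \cite{BCD} quotes Fournier and Guillin \cite{FG}. We include instead the known one-dimensional argument, which uses an inequality of \`Ebralidze \cite{Eb} in the manner of Dedecker and Merlev\`ede \cite{DM}.\medskip

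Section~\ref{sec:game} sets up the two games and proves two preliminary estimates. Section~\ref{sec:nash} states and proves the main theorem. Section~\ref{sec:ex}, on which the proof does not depend, gives the two counterexamples.

\section{The $n$-player game and its mean-field limit}\label{sec:game}
This section recalls the model and the hypotheses of \cite{BCD} and collects the a priori bounds that we need.

\subsection{The game $G_n$.}
We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},P)$ under the usual conditions. For $i=1,\dots,n$, it carries an $\mathcal F_0$-measurable real variable $\xi^i$ with law $\chi$, an $(\mathcal F_t)$-Brownian motion $W^i$ and an $(\mathcal F_t)$-Poisson process $N^i$ with intensity $\lambda(t)$, all independent. We put $\widetilde N^i_t=N^i_t-\int_0^t\lambda(s)\,ds$. The action space $A\subset\R$ is a compact interval, and $\G$ is the set of predictable $A$-valued processes. For $\gamma\in\G^n$ we write $X^i(\gamma)$ and $\mu^n(\gamma)$ for the solution of \eqref{eq:X} and its empirical distribution. The profile obtained from $\gamma$ by replacing $\gamma^i$ with $\eta\in\G$ is denoted by $(\eta,\gamma_{-i})$.

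\begin{definition}
The \emph{gain} of Player $i$ at $\gamma\in\G^n$ is
\[
\varepsilon^{i,n}(\gamma)=J^{i,n}(\gamma)-\inf_{\eta\in\G}J^{i,n}(\eta,\gamma_{-i})\ge0 .
\]
We call $\gamma$ an \emph{$\varepsilon$-Nash equilibrium} of $G_n$ if $\varepsilon^{i,n}(\gamma)\le\varepsilon$ for all $i$.
\end{definition}

\subsection{The limit game $G_\infty$ and the assumptions on the data.}
Let $\cP^2(\R)$ be the set of probability measures with finite second moment, and let $d_W$ be the Wasserstein distance of order two. Thus $d_W(\mu,\nu)^2$ is the infimum of $\E\abs{U-V}^2$ over $U\sim\mu$ and $V\sim\nu$. Matching the atoms by their indices gives
\begin{equation}\label{eq:match}
d_W\Big(\frac1n\sum_{j=1}^n\delta_{x_j},\frac1n\sum_{j=1}^n\delta_{y_j}\Big)^2\le\frac1n\sum_{j=1}^n\abs{x_j-y_j}^2 .
\end{equation}

We realize $G_\infty$ on the data $(\xi^i,W^i,N^i)$ of each player. Given a deterministic c\`adl\`ag flow $\hat\mu$ in $\cP^2(\R)$ and $\eta\in\G$, let $Y^i(\eta)$ solve
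\begin{equation}\label{eq:Y}
dY_t=b(t,Y_t,\hat\mu_t)\,dt+\sigma(t,Y_t)\,dW^i_t+\beta(\hat\mu_{t-},\eta_t)\,d\widetilde N^i_t,\qquad Y_0=\xi^i,
\end{equation}
and set
\[
J^i(\eta)=\E\left[\int_0^T f(t,Y^i_t(\eta),\hat\mu_t,\eta_t)\,dt+g(Y^i_T(\eta),\hat\mu_T)\right].
\]
A control is an \emph{MFG solution} with flow $\hat\mu$ if it minimizes $J^i$ over $\G$ and its state has law $\hat\mu_t$ at each time $t$. This is the notion used in \cite{BCD}; see inequality (29) there. As in that paper, it is understood that all the data are Borel and that the costs are integrable.

\begin{assump}\label{ass:data}
There are constants $L\ge1$ and $M$ such that the following hold.
\begin{enumerate}
\item The law $\chi$ has a finite moment of some order $q>2$, $q\ne4$.
\item The functions $b,\sigma,\beta,\lambda$ are bounded by $M$ and, for all values of the arguments,
\begin{gather*}
\abs{b(t,x,\mu)-b(t,y,\nu)}\le L\big(\abs{x-y}+d_W(\mu,\nu)\big),\qquad \abs{\sigma(t,x)-\sigma(t,y)}\le L\abs{x-y},\\
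\abs{\beta(\mu,a)-\beta(\nu,a')}\le L\big(d_W(\mu,\nu)+\abs{a-a'}\big).
\end{gather*}
\item Both $\abs{f(t,x,\mu,a)-f(t,y,\nu,a)}$ and $\abs{g(x,\mu)-g(y,\nu)}$ are at most $L\big(\abs{x-y}+d_W(\mu,\nu)\big)$.
\end{enumerate}
\end{assump}

In view of \eqref{eq:match}, equations \eqref{eq:X} and \eqref{eq:Y} have Lipschitz coefficients and hence unique strong solutions. The same is true when some of the controls are Lipschitz feedbacks. From now on $\alpha$ is given by \eqref{eq:alpha}, and $C$ denotes constants that depend only on $q,\chi,T,L,M$ and $A$.

\subsection{Estimates for the states and for independent samples.}

\begin{lemma}\label{lem:mom}
Under Assumption~\ref{ass:data}, every process $Z=X^i(\gamma)$ or $Z=Y^i(\eta)$ satisfies $\E(1+\abs{Z_t})^q\le C$ for all $t\in[0,T]$.
\end{lemma}
\begin{proof}
The process $Z-\xi^i$ is the sum of a term bounded by $MT$ and of a martingale with quadratic variation at most $M^2(T+N^i_T)$. Since $N^i_T$ is Poisson with mean at most $MT$, the Burkholder--Davis--Gundy inequality gives the claim.
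\end{proof}

The next lemma is known \cite{FG,DM}. We prove it so that the argument is self-contained.

\begin{lemma}\label{lem:emp}
Let $q>2$, $q\neq4$, and let $\nu$ be a law on $\R$ with $\int(1+\abs{x})^q\,\nu(dx)\le m$. The empirical distribution $\nu^n$ of $n$ independent samples from $\nu$ satisfies $\E\,d_W(\nu^n,\nu)^2\le C_{q,m}\,n^{-\alpha}$.
\end{lemma}
\begin{proof}
Let $F_n$ and $F$ be the distribution functions of $\nu^n$ and $\nu$. Any interval $I$ satisfies $\abs{I}^2\le4\int_I\abs{x}\,dx$, since for a given length the integral is smallest when $I$ is centred at $0$. Apply this to the interval $I_u$ between the quantiles $F_n^{-1}(u)$ and $F^{-1}(u)$, closed on the left and open on the right. We have $x\in I_u$ if and only if exactly one of $u\le F_n(x)$ and $u\le F(x)$ holds. The quantile coupling and Fubini's theorem therefore give \`Ebralidze's inequality
\[
d_W(\nu^n,\nu)^2\le\int_0^1\abs{I_u}^2du\le4\int_\R\abs{x}\,\abs{F_n(x)-F(x)}\,dx .
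\]
Put $v=F(1-F)$, so that $v(x)\le m(1+\abs{x})^{-q}$ by Markov's inequality. The difference $F_n(x)-F(x)$ is an average of $n$ independent centred variables with absolute mean $2v(x)$ and variance $v(x)$. Hence $\E\abs{F_n(x)-F(x)}\le\min\{2v(x),\sqrt{v(x)/n}\}$ and, with $y=1+\abs{x}$,
\[
\E\,d_W(\nu^n,\nu)^2\le C_{q,m}\int_1^\infty\min\big\{y^{1-q},\,n^{-1/2}y^{1-q/2}\big\}\,dy .
\]
If $q>4$, the second entry of the minimum has integral $O(n^{-1/2})$. If $2<q<4$, the substitution $y=n^{1/q}z$ bounds the integral by $n^{-(q-2)/q}\int_0^\infty\min\{z^{1-q},z^{1-q/2}\}\,dz$, and this last integral is finite.
\end{proof}

\section{The Markovian approximate equilibrium}\label{sec:nash}
We now state and prove the main result. The hypothesis on the limit game is that of \cite{BCD}.

\begin{assump}\label{ass:mfg}
The game $G_\infty$ has a Markovian solution with a Lipschitz feedback. That is, there are a flow $\hat\mu$ and a Borel map $\phi\colon[0,T]\times\R\to A$, $L$-Lipschitz in $x$, such that the solution $Y^i$ of \eqref{eq:Y} under the control $\bar\gamma^i_t=\phi(t,Y^i_{t-})$ satisfies
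\begin{equation}\label{eq:opt}
\mathcal L(Y^i_t)=\hat\mu_t\quad\text{for all }t\in[0,T],\qquad J^i(\bar\gamma^i)=\inf_{\eta\in\G}J^i(\eta).
\end{equation}
\end{assump}

Let $\hat X$ be the solution of \eqref{eq:X} when each player uses $\hat\gamma^i_t=\phi(t,\hat X^i_{t-})$. This gives two profiles $\hat\gamma,\bar\gamma\in\G^n$, with $\hat X^i=X^i(\hat\gamma)$ and $Y^i=Y^i(\bar\gamma^i)$. Set
\[
R^{i,n}=\E\int_0^T\Big(f(t,Y^i_t,\hat\mu_t,\hat\gamma^i_t)-f(t,Y^i_t,\hat\mu_t,\bar\gamma^i_t)\Big)\,dt .
\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:data} and \ref{ass:mfg} hold, and let $\alpha=\min\{\frac12,\frac{q-2}{q}\}$.
\begin{enumerate}
\item[(a)] For all $n$ and $i$ we have $\abs{\varepsilon^{i,n}(\hat\gamma)-R^{i,n}}\le Cn^{-\alpha/2}$.
\item[(b)] If moreover $f$ is Lipschitz in the action, uniformly in its other arguments, then the Markovian profile $\hat\gamma$ is an $\varepsilon_n$-Nash equilibrium of $G_n$ with $\varepsilon_n=O(n^{-\alpha/2})$.
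\item[(c)] With no further condition on $f$, the profile $\bar\gamma$ is a $Cn^{-\alpha/2}$-Nash equilibrium of $G_n$.
\end{enumerate}
\end{theorem}

Part (b) is the corrected form of \cite[Theorem 3.1]{BCD}. Part (c) concerns the classical open-loop construction (see \cite[Vol.~II, Chapter 6]{CD18} for diffusions) and needs no extra work. Both assumptions are in force for the rest of this section.

\begin{notation}
Put $K=3L^2(2T+1+2M)$ and $\kappa=K(1+8L^2)$. For a real process $Z$ and a profile $\gamma\in\G^n$, define
\[
\norm{Z}^2=\sup_{t\in[0,T]}e^{-\kappa t}\,\E\abs{Z_t}^2,\qquad D(\gamma)=\norm{d_W(\mu^n(\gamma),\hat\mu)}^2 .
\]
All such quantities below are finite, by Lemma~\ref{lem:mom} and the boundedness of $A$.
\end{notation}

The following lemma is our only comparison of two state equations.

\begin{lemma}\label{lem:stab}
For every $\gamma\in\G^n$, $\eta\in\G$ and $i$,
\begin{equation}\label{eq:stab}
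8L^2\,\norm{X^i(\gamma)-Y^i(\eta)}^2\le D(\gamma)+\norm{\gamma^i-\eta}^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $Z=X^i(\gamma)-Y^i(\eta)$ and subtract \eqref{eq:Y} from \eqref{eq:X}. Use the Cauchy--Schwarz inequality for the drift, It\^o's isometry for the two stochastic integrals, and then the Lipschitz bounds. Since left limits may be dropped under $ds$, we get
\begin{align*}
\E\abs{Z_t}^2&\le K\int_0^t\E\Big[\abs{Z_s}^2+d_W(\mu^n_s(\gamma),\hat\mu_s)^2+\abs{\gamma^i_s-\eta_s}^2\Big]ds\\
&\le\frac{K}{\kappa}\,e^{\kappa t}\Big(\norm{Z}^2+D(\gamma)+\norm{\gamma^i-\eta}^2\Big).
\end{align*}
Thus $(1+8L^2)\norm{Z}^2\le\norm{Z}^2+D(\gamma)+\norm{\gamma^i-\eta}^2$.
\end{proof}

\begin{proposition}\label{prop:close}
For every $i$ and every $\eta\in\G$, the quantities
\[
\norm{\hat\gamma^i-\bar\gamma^i}^2,\qquad D(\hat\gamma),\qquad D(\eta,\hat\gamma_{-i}),\qquad D(\eta,\bar\gamma_{-i})
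\]
are at most $Cn^{-\alpha}$.
\end{proposition}
\begin{proof}
The variables $Y^1_t,\dots,Y^n_t$ are independent with law $\hat\mu_t$. By Lemmas \ref{lem:mom} and \ref{lem:emp},
\[
r_n:=\sup_{t\in[0,T]}\E\,d_W\Big(\frac1n\sum_{j=1}^n\delta_{Y^j_t},\hat\mu_t\Big)^2\le Cn^{-\alpha}.
\]
For any profile $\gamma$, the triangle inequality and \eqref{eq:match} give $D(\gamma)\le2r_n+\frac2n\sum_j\norm{X^j(\gamma)-Y^j}^2$. Insert \eqref{eq:stab} with $\eta=\bar\gamma^j$, use $L\ge1$ and rearrange to obtain
\begin{equation}\label{eq:meas}
3D(\gamma)\le8r_n+\frac1n\sum_{j=1}^n\norm{\gamma^j-\bar\gamma^j}^2\qquad\text{for all }\gamma\in\G^n .
\end{equation}
Next, $\phi$ is $L$-Lipschitz and the states almost surely do not jump at a given time. Hence $\norm{\hat\gamma^j-\bar\gamma^j}^2\le L^2\norm{\hat X^j-Y^j}^2$, which by \eqref{eq:stab} is at most $\frac18\big(D(\hat\gamma)+\norm{\hat\gamma^j-\bar\gamma^j}^2\big)$. In particular,
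\begin{equation}\label{eq:ctrl}
\norm{\hat\gamma^j-\bar\gamma^j}^2\le D(\hat\gamma)\qquad\text{for all }j.
\end{equation}
Substituting \eqref{eq:ctrl} in \eqref{eq:meas} gives $D(\hat\gamma)\le4r_n$, which settles the first two quantities. Finally, let $\gamma$ be $(\eta,\hat\gamma_{-i})$ or $(\eta,\bar\gamma_{-i})$. The $i$-th term of the sum in \eqref{eq:meas} is at most $(\diam A)^2$ and every other term is at most $4r_n$. So $3D(\gamma)\le12r_n+(\diam A)^2/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the expression \eqref{eq:Jn} for $J^{i,n}(\gamma)$, replace the pair $(X^i(\gamma),\mu^n(\gamma))$ by $(Y^i(\eta),\hat\mu)$ and leave the action $\gamma^i$ as it is. By Assumption~\ref{ass:data}(3) and \eqref{eq:stab}, the value changes by at most
\[
L(T+1)e^{\kappa T/2}\Big(\norm{X^i(\gamma)-Y^i(\eta)}+D(\gamma)^{1/2}\Big)\le C\Big(D(\gamma)+\norm{\gamma^i-\eta}^2\Big)^{1/2}.
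\]
If $\gamma^i=\eta$, the new value is $J^i(\eta)$. If $\gamma=\hat\gamma$ and $\eta=\bar\gamma^i$, it is $J^i(\bar\gamma^i)+R^{i,n}$. Proposition~\ref{prop:close} therefore yields
\begin{align}
\abs{J^{i,n}(\eta,\hat\gamma_{-i})-J^i(\eta)}&\le Cn^{-\alpha/2}\qquad\text{for all }\eta\in\G,\label{eq:dev}\\
\abs{J^{i,n}(\hat\gamma)-J^i(\bar\gamma^i)-R^{i,n}}&\le Cn^{-\alpha/2}.\label{eq:eq}
\end{align}
By \eqref{eq:dev} and \eqref{eq:opt}, $\inf_\eta J^{i,n}(\eta,\hat\gamma_{-i})$ is within $Cn^{-\alpha/2}$ of $J^i(\bar\gamma^i)$. Together with \eqref{eq:eq}, this proves (a).

If $f$ is $L'$-Lipschitz in the action, then $\abs{R^{i,n}}\le L'Te^{\kappa T/2}\norm{\hat\gamma^i-\bar\gamma^i}\le CL'n^{-\alpha/2}$, so (b) follows from (a).

Finally, by Proposition~\ref{prop:close}, \eqref{eq:dev} also holds with $\bar\gamma_{-i}$ in place of $\hat\gamma_{-i}$. Hence both $J^{i,n}(\bar\gamma)$ and $\inf_\eta J^{i,n}(\eta,\bar\gamma_{-i})$ are within $Cn^{-\alpha/2}$ of $J^i(\bar\gamma^i)$, which proves (c).
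\end{proof}

\begin{remark}
In our definition of the gain, as in \cite[Definition 1]{BCD}, the opponents of a deviating player keep their control \emph{processes}. Parts (a) and (b) remain true if they keep the \emph{feedback} instead, so that a deviation leads to the profile with $\gamma^i=\eta$ and $\gamma^j_t=\phi(t,X^j_{t-}(\gamma))$ for $j\ne i$. Indeed, the proof of \eqref{eq:ctrl} gives $\norm{\gamma^j-\bar\gamma^j}^2\le D(\gamma)$ for $j\neq i$. Then \eqref{eq:meas} gives $2D(\gamma)\le8r_n+(\diam A)^2/n$, and \eqref{eq:dev} follows for this profile as before.
\end{remark}

\section{Two counterexamples}\label{sec:ex}
We show that neither correction to \cite[Theorem 3.1]{BCD} can be omitted. In both examples $T=1$, $A=[0,1]$, $\lambda=1$ and $\sigma=\beta=g=0$. Fix an irrational $p\in(0,1)$ and let $\chi_p=(1-p)\delta_0+p\delta_1$. When $\chi=\chi_p$, we write $p_n=\frac1n\sum_j\xi^j$. By the central limit theorem, for each $\theta>0$ we have $\E\abs{p_n-p}^\theta\ge c\,n^{-\theta/2}$ for large $n$. Here and below $c>0$ does not depend on $n$.

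\begin{example}[Regularity in the action]\label{ex:action}
Take $\chi=\chi_p$ and
\[
b(t,x,\mu)=\min\{d_W(\mu,\chi),\tfrac12\},\qquad f(t,x,\mu,a)=\mathbf 1_{\{a>0\}},\qquad\phi(t,x)=\operatorname{dist}(x,\mathbb Z).
\]
With $\hat\mu_t=\chi$ we get $Y^i_t=\xi^i$ and $\bar\gamma^i=0$, whose cost $0$ is minimal. So Assumptions \ref{ass:data} and \ref{ass:mfg} hold. In $G_n$ the empirical distribution never equals $\chi$, because $p$ is irrational. Hence $\hat X^i_t=\xi^i+h_t$, where $h_t$ is common to all players and $0<h_t\le\frac12$ for $t>0$. It follows that $\hat\gamma^i_t=h_t$ and $J^{i,n}(\hat\gamma)=1$. The deviation $\eta=0$ costs nothing, so $\varepsilon^{i,n}(\hat\gamma)=1$ for every $n$.

Continuity of $f$ would not restore the rate. Any coupling of $\mu^n_t$ with $\chi$ moves a mass of at least $\abs{p_n-p}$ by at least $\frac12$, so $h_t\ge\frac t2\abs{p_n-p}^{1/2}$. With $f=\sqrt a$ in place of the indicator, we get $\varepsilon^{i,n}(\hat\gamma)=\E\int_0^1\sqrt{h_t}\,dt\ge c\,n^{-1/8}$ for large $n$, although $\chi$ has moments of all orders.
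\end{example}

The step of \cite{BCD} that fails here is the last inequality in the proof of Theorem 3.1. The propositions invoked there compare $J^{1,n}(\hat\gamma)$ with $J^1(\hat\gamma^1)$, whereas the optimal value is $J^1(\bar\gamma^1)$.

\begin{example}[The exponent]\label{ex:rate}
Take $b=0$, $f(t,x,\mu,a)=a\min\{1,d_W(\mu,\chi)\}$ and $\phi=1$. The cost $f$ is Lipschitz in all its arguments. With $\hat\mu_t=\chi$ every control costs $0$ in $G_\infty$, so Assumption~\ref{ass:mfg} holds. In $G_n$ the best deviation is $\eta=0$, and
\[
\varepsilon^{i,n}(\hat\gamma)=\E\min\{1,d_W(\mu^n_0,\chi)\}.
\]
For $\chi=\chi_p$ this equals $\E\abs{p_n-p}^{1/2}$, which is at least $c\,n^{-1/4}$ for large $n$.

Now let $s>q$ and $\chi((x,\infty))=x^{-s}$ for $x\ge1$, so that $\chi$ has a moment of order $q$. For $n\geq2$, all the $\xi^j$ are at most $n^{1/s}$ with probability $(1-\frac1n)^n\ge\frac14$. On this event, the mass $2^{-s}/n$ that $\chi$ puts beyond $2n^{1/s}$ has to move by at least $n^{1/s}$, so $d_W(\mu^n_0,\chi)^2\ge2^{-s}n^{-(s-2)/s}$. Therefore $\varepsilon^{i,n}(\hat\gamma)\ge c\,n^{-(s-2)/(2s)}$.

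Since $s$ may be arbitrarily close to $q$, Theorem~\ref{thm:main}(b) fails if $\alpha$ is replaced by any larger number. For $2<q<4$, this rules out the value $\min\{\frac12,\frac{q-2}2\}$.
\end{example}

\end{document}
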